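\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Os}{O^{*}}

\title{Recovery of Incoherent Non-negative Overcomplete Dictionaries\\ by Dynamical Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Tang showed that a \emph{dynamical neural network} with top-down feedback can compute the gradients of $\ell_1$ dictionary learning from local information. The problem is non-convex, so this leaves open whether the network finds the dictionary that generated its data. We prove such a recovery theorem for incoherent non-negative dictionaries, which may be overcomplete by any polynomial factor. Each image combines at most $k$ of $K$ comparably frequent atoms, any two of which rarely occur together, with bounded continuous amplitudes. Both $k$ and the inverse accuracy $1/\eps$ may be as large as a small fixed power of the inverse coherence. Given exact sparse codes, slow weight decay, and $O(K\log K)$ neurons initialized to random training images, the Lin--Tang rule finds every atom to accuracy $\eps$ from $K\cdot\mathrm{poly}(k,\log K,1/\eps)$ images, with high probability. With weak feedback and two local changes, to the thresholds and the run lengths, the integrate-and-fire network itself achieves the same recovery in polynomial time. Its lateral weights are learned from arbitrary bounded non-negative values, and nothing is assumed about its spike trains.
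\end{abstract}

\section{Introduction}

Neurons that inhibit one another can compute the sparse code of an image~\cite{rozell}, and a gradient rule applied to sparse codes turns unstructured weights into meaningful features~\cite{olshausen}. Together these facts suggest that a physical network could discover the hidden causes of its input without a central processor. The suggestion matters in neuroscience, and also for parallel hardware in which each processing element sees only its own weights.

Lin and Tang~\cite{lintang} built a spiking network for this purpose. It is run twice on each image, with feedback off and on. The difference between the runs tells each neuron how to change its part of the dictionary and its lateral weights. Their analysis concerns a single learning step, and assumes bounded currents and bounded inter-spike intervals. The evidence for the whole process is experimental. They found that it can reach better solutions than ordinary stochastic gradient descent, and credited a heuristic that weights each neuron's $\ell_1$ penalty by the squared norm of its atom.

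In this work we follow the whole process on data generated by an incoherent non-negative dictionary. We show that, with suitable constant parameters, it recovers that dictionary. The reweighting heuristic drives the proof. It makes a silent neuron gradually more excitable, until the neuron responds to the strongest true atom in its receptive field. Learning then keeps all the other atoms below threshold.

\subsection{Related Work}

A recovery guarantee for a learning network must answer two questions.
\begin{itemize}
\item Why does the learning rule reach the true dictionary from far away?
\item Why can finite spike trains and inconsistent lateral weights carry out that rule?
\end{itemize}

On the first question, one line of work is local. The true dictionary is at or near a local minimum of the $\ell_1$ objective~\cite{geng,gribonval}, and alternating or online methods converge from a nearby start~\cite{agarwal,agmm,noodl}. The closest result is that of Arora, Ge, Ma and Moitra~\cite{agmm}, whose neurally plausible rules need every initial atom to be within inverse logarithmic distance of a true one. A separate spectral or clustering algorithm supplies this start~\cite{agmm,agm}. These methods allow signed dictionaries and much larger sparsity than we do.

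A second line of work starts far away but changes the problem or the dynamics. Sun, Qu and Wright~\cite{sun} treat square dictionaries one direction at a time. Christie et al.~\cite{christie} analyze an averaging scheme for single atoms of an orthonormal dictionary. Chen et al.~\cite{chen} prove recovery of random features for a simplified autoencoder rule motivated by bias adaptation. In none of these do the atoms compete through an $\ell_1$ code. The idea of regulating excitability so that every neuron takes part in learning is old~\cite{foldiak,perrinet}.

On the second question, Tang, Lin and Davies~\cite{tld} prove convergence of spiking sparse coding under an assumption on inter-spike intervals. Chou, Chung and Lu~\cite{chou} use duality to obtain rates for instantaneous synapses. Both keep the weights fixed and consistent.

\subsection{Contributions}

Under the data model and parameter choices of Sections~\ref{sec:model} and~\ref{sec:recovery}, we prove three results. Theorem~\ref{thm:exact} shows that the Lin--Tang rule with exact codes, started from random training images, recovers all $K$ atoms from $K\cdot\mathrm{poly}(k,\log K,1/\eps)$ images. Theorem~\ref{thm:flat} shows that, for noiseless images and localized atoms of comparable mass, the rule can instead start from small flat weights that do not depend on the images. Theorem~\ref{thm:spike} carries Theorem~\ref{thm:exact} over to the spiking network, with two local changes and at polynomial cost.

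To our knowledge, these are the first recovery guarantees for an overcomplete dictionary by an online gradient rule on $\ell_1$ codes that needs no warm start, and the first for a spiking network that also learns its lateral weights.

\section{Background}

Norms of vectors are Euclidean unless marked otherwise. Vector inequalities, $|\cdot|$, and $[\cdot]_+=\max(\cdot,0)$ act entrywise.

\subsection{Spiking Neuron Model and Network Dynamics}
\label{sec:network}

We use the network of~\cite{lintang}. The potential of a neuron integrates its current. On reaching the threshold, the neuron spikes and its potential is reset to zero. There is no lower bound on the potential. The \emph{trace} of a neuron at time $t$ is $\sum_{t'\le t}e^{-(t-t')}$, summed over its spike times. A run starts from rest, with all potentials and traces zero.

There are $M$ input neurons with traces $q^I$ and thresholds $1$, and $N$ coding neurons with traces $q$ and thresholds $\theta_j$. On an image $x\in\R^M_{\ge0}$ their currents are, respectively,
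\[
(1-\gamma)x+\gamma Bq
\qquad\text{and}\qquad
-(1-\gamma)\lambda_1s+Fq^I-Wq .
\]
The feedforward weights $F$, feedback weights $B$ and lateral weights $W$ are non-negative, and $W$ has zero diagonal. The vector $s$ scales the penalty, and $\gamma\in[0,1)$ is the feedback strength. Put $H=W+\mathrm{diag}(\theta)$. The dictionary is $D=B=F^T$, with columns $d_j$. The weights are \emph{consistent} if $H=D^TD$.

Let $a_\gamma(t)$, $b_\gamma(t)$ and $e_\gamma(t)$ be the coding spike counts, the input spike counts and the coding potentials, each divided by $t$. After runs of length $T$ at $\gamma=0$ and $\gamma=\kappa$, the learning signals are
\begin{equation}\label{eq:signals}
g_D=b_\kappa-b_0,\qquad
g_H=(1-\kappa)H(a_0-a_\kappa)+(1-\kappa)e_0-e_\kappa .
\end{equation}
A rule is \emph{local} if each neuron uses only its own state, its incoming weights and the spikes it receives. The entries of \eqref{eq:signals} that a neuron needs are local in this sense.

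\subsection{Generative Model of the Images}
\label{sec:model}

The true dictionary is $\Phi=[\phi_1,\dots,\phi_K]$, with $K\ge3$. Images are independent copies of $x=\Phi z+\xi\ge0$, where $z\ge0$ has support $S$. We assume the following, for some $\Lambda\ge2$ and $\mu>0$.
\begin{itemize}
\item[(A1)] The $\phi_i$ are non-negative unit vectors with $\ip{\phi_i}{\phi_l}\le\mu$ for $i\ne l$. The noise satisfies $\|\xi\|\le\mu$.
\item[(A2)] $1\le|S|\le k$, and for all $i\ne l$,
\[
\frac{k}{\Lambda K}\le\Pr(i\in S)\le\frac{\Lambda k}{K},\qquad \Pr(l\in S\mid i\in S)\le\mu .
\]
\item[(A3)] Given $S$, the non-zero $z_i$ are independent draws from one law on $[1/\Lambda,1]$. This law has density at most $\Lambda$, and gives $[1-u,1]$ probability at least $u/\Lambda$ for $0\le u\le1$.
\end{itemize}
No other independence among the elements of $S$ is needed.

\section{Dictionary Recovery}
\label{sec:recovery}

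Fix an accuracy $\eps\in(0,1/2]$ and let $Q=\lceil(100\Lambda k\eps^{-1}\log K)^4\rceil$. Our last assumption involves a sufficiently large absolute constant $C$.
\begin{itemize}
\item[(A4)] $\mu\le Q^{-C}$ and $K\ge Q$.
\end{itemize}
For a learning rate $\eta_D$, we set the width, the two penalties and the number of learning steps to
\begin{equation}\label{eq:param}
N=\lceil4\Lambda K\log K\rceil,\qquad \lambda_1=1,\qquad \lambda_2=\frac1{KQ^{12}},\qquad
P=\Big\lceil\frac{4\log Q}{\eta_D\lambda_2}\Big\rceil .
\end{equation}
Call neuron $j$ \emph{mature} if $\|d_j\|\ge1-\eps^2/4$, which it can test locally. We say that $D$ \emph{$\eps$-recovers} $\Phi$ if
\begin{enumerate}
\item every $\phi_i$ is within distance $\eps$ of the atom of a mature neuron;
\item the atom of every mature neuron is within distance $\eps$ of some $\phi_i$;
\item at least $(1-\eps)N$ neurons are mature.
\end{enumerate}

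\subsection{Exact Codes -- Learning $D$}

With consistent weights and exact sparse codes, one step of Algorithm~1 of~\cite{lintang} is
\begin{equation}\label{eq:rule}
\begin{aligned}
a&\in\operatorname*{arg\,min}_{a\ge0}\ \tfrac12\|x-Da\|^2+\lambda_1\sum_j\|d_j\|^2a_j,\\
D&\leftarrow\big[(1-\eta_D\lambda_2)D+\eta_D(x-Da)a^T\big]_+ .
\end{aligned}
\end{equation}
The factor $\|d_j\|^2$ comes from the scaling update $s\leftarrow\mathrm{diag}(H)$. Each step uses a fresh image, and any minimizer may be chosen.

\begin{theorem}\label{thm:exact}
Assume (A1)--(A4) and \eqref{eq:param}, and let $0<\eta_D\le Q^{-C}$. Initialize the atoms to $N$ independent images, scaled to unit norm. With probability at least $1-5/K$, the dictionary after $P$ steps of \eqref{eq:rule} $\eps$-recovers $\Phi$. For $\eta_D=Q^{-C}$ this uses $KQ^{O(1)}$ images.
\end{theorem}

This start can be far from the solution. If all supports have size $k$, every initial atom has inner product at most $2\Lambda/\sqrt k$ with every true atom.

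The proof rests on the optimality condition $\ip{d_j}{x-Da}=\|d_j\|^2$ for an active neuron. It implies that activity raises $\log\|d_j\|$ at a proportional rate, whatever the other neurons do. Norms are bounded, so each neuron has a bounded budget of activity. Whenever a true atom drives a neuron well above threshold, that neuron or a competitor must spend part of its budget. With slow decay, this can happen only for a small fraction of the time. The threshold therefore never falls as far as the response to the second strongest atom, provided the first has a small initial lead. Only the strongest atom is reinforced, and decay removes the rest.

The rule can also acquire its initial images by itself, because a very small atom has a low threshold and a high gain.

\begin{theorem}\label{thm:flat}
In the setting of Theorem~\ref{thm:exact}, suppose also that $\xi=0$ and that $\sigma\le\|\phi_i\|_1/\sqrt M\le\Lambda\sigma$ for all $i$, where $\sigma\le Q^{-C}$. Let $\beta=\eta_D\sigma/(16k\Lambda^2)$. Initialize instead $d_j=\beta_j\mathbf 1/\sqrt M$, with any distinct $\beta_j\in[\beta,2\beta]$. With probability at least $1-5/K$, the dictionary after $N+P$ steps of \eqref{eq:rule} $\eps$-recovers $\Phi$.
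\end{theorem}

\subsection{Spiking Codes -- Learning $F$, $B$ and $H$}

Algorithm~\ref{alg} runs on the network of Section~\ref{sec:network}. It uses the weight updates of~\cite{lintang}, with two changes to the procedure. First, a coding neuron computes its threshold from its own row of $F$, instead of learning it. Second, the runs have a random length, and both start from rest.

\begin{algorithm}[h]
\caption{Dictionary Recovery}\label{alg}
\begin{algorithmic}
\STATE \emph{Initialization:} Let the columns of $D$ be $N$ independent images scaled to unit norm. Set $F^T=B=D$ and $\theta=s=\mathbf 1$. Let the off-diagonal entries of $W$ be arbitrary numbers in $[0,2]$.
\FOR{$P$ steps}
\STATE 1. Draw an image $x$ and, independently, $T$ uniform on $[\eta_D^{-2},\eta_D^{-4}]$.
\STATE 2. Run the network for time $T$ at $\gamma=0$ and at $\gamma=\kappa$. Form \eqref{eq:signals}.
\STATE 3. Set $F^T$ and $B$ to $[(1-\eta_D\lambda_2)D-\eta_D\kappa^{-1}g_Da_\kappa^T]_+$.
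\STATE 4. Set $W$ to the off-diagonal part of $[(1-2\eta_D\lambda_2)W-\eta_H\kappa^{-1}g_Ha_\kappa^T]_+$.
\STATE 5. Set $\theta_j$ and $s_j$ to the squared norm of row $j$ of $F$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:spike}
Assume (A1)--(A4) and \eqref{eq:param}. Put $L=\sqrt M NQ^2$, $\kappa=1/(2QL)$, $\eta_H=1/(2L^2)$ and $\eta_D=(MK)^{-C'}$, where $C'$ is a sufficiently large absolute constant. With probability at least $1-6/K$, Algorithm~\ref{alg} ends with a dictionary that $\eps$-recovers $\Phi$, and the number of images, the network time and the number of spikes are polynomial in $MK$.
\end{theorem}

We do not need $H$ to approach $D^TD$, or any single run to settle. The lateral update makes $(H-D^TD)a_\kappa$ small on average over the rates that actually occur. Since $T$ is random, this holds along most of a typical run, which is enough to make the final code nearly optimal.

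\subsection{Discussions}

\textbf{Role of the scaling update.}
With a fixed penalty, an isolated neuron is active when $\ip{d_j/\|d_j\|}{x}>\lambda_1/\|d_j\|$, so decay makes a silent neuron less excitable. In \eqref{eq:rule} the right side is $\lambda_1\|d_j\|$, and decay has the opposite effect.

\textbf{Parameter regime.}
We have not optimized the exponents. Our penalty is strong, and in Theorem~\ref{thm:spike} the feedback is much weaker and the runs much longer than in the experiments of~\cite{lintang}. The theorems concern the learned dictionary. They do not say that the codes computed during training reconstruct the images well.

\textbf{What is not covered.}
The proof uses non-negativity throughout, and uses continuous amplitudes to break ties. It does not cover signed dictionaries, binary amplitudes, initial weights with independent random entries, or a start with $F^T\ne B$. Several neurons may learn the same atom, and (A4) limits the accuracy for a given $\mu$.

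\section{Examples}

Let the pixels be the points of $\mathbb F_p^2$ for a prime $p$, so that $M=p^2$. Fix $m\ge2$, and take as atoms the normalized indicators of the graphs of all polynomials of degree at most $m$~\cite{devore}. There are $K=M^{(m+1)/2}$ atoms. Two graphs share at most $m$ points, so (A1) holds with $\mu=m/p$ and $\xi=0$. Let $S$ be a uniform $k$-subset, and let the amplitudes be uniform on $[1/2,1]$. There is an absolute $c>0$ such that, for large $p$, all three theorems apply whenever $k,1/\eps\le M^c$, with $\Lambda=2$ and $\sigma=p^{-1/2}$. Thus polynomial sparsity and any polynomial degree of overcompleteness are allowed together.

\section{Conclusion}

For incoherent non-negative dictionaries and sufficiently sparse data, a spiking network with local rules can find the generating dictionary in polynomial time. The penalty scaling that Lin and Tang introduced to keep atoms alive also removes the need for a warm start. It remains open whether this extends to signed dictionaries, or to strong feedback and short runs.

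\appendix
\section*{Appendices}

Throughout, $\eta=\eta_D$, $\delta=\eta\lambda_2$, $\omega=Q^{-C}$ and $r_j=\|d_j\|$. Note that $\|x\|\le k+1\le 2k$, $Q\ge10^8$, $N\le K^2$ and $\eta P\le KQ^{13}$.

\section{Detailed Analysis of One Run}
\label{app:run}

Here and in Section~\ref{app:spike}, $\Pi$ stands for a bound of the form $(MK)^c$. The absolute constant $c$ may change from line to line, but does not depend on $C'$.

In this appendix $F^T=B=D\ge0$, $W\ge0$, $1/Q\le r_j\le Q$ and $\theta_j=s_j=r_j^2$. Put $G=D^TD$, $E=H-G$ and
\[
f(a)=\tfrac12a^TGa-\ip{D^Tx-s}{a}.
\]
Up to a constant, $f$ is the objective in \eqref{eq:rule}. Let $a^*$ minimize it over $a\ge0$. Comparison with $a=0$ gives $\|a^*\|_1\le Q^2\|x\|^2/2\le Q^3$.

\begin{lemma}\label{lem:run}
For $\gamma\in\{0,\kappa\}$, all traces and all spike counts per unit time are at most $\Pi$, and $\|a_\gamma(t)\|_1\le L$. Moreover,
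\begin{align}
e_\gamma(t)&=-(1-\gamma)\nabla f(a_\gamma(t))-Ea_\gamma(t)+O\big(\Pi(1+\|E\|_F)/t\big),\label{eq:e}\\
\kappa^{-1}g_D&=Da_\kappa-x+O(\Pi/T),\qquad
\kappa^{-1}g_H=Ea_\kappa+O\big(\Pi(1+\|E\|_F)/T\big).\label{eq:g}
\end{align}
\end{lemma}

\begin{proof}
A neuron with threshold $\theta$ and current at most $I$ needs time at least $\theta/I$ for each spike. Its trace is therefore at most $1/(1-e^{-\theta/I})\le1+I/\theta$.

Suppose the coding traces have so far been at most $2\sqrt MQ^2$. By the choice of $\kappa$, the input currents have been at most $k+2$, so the input traces are at most $Q$. The current of coding neuron $j$ is then at most $\sqrt M r_jQ\le\sqrt MQ^2\theta_j$. Hence its trace is at most $1+\sqrt MQ^2$, also just after its next spike. Induction over the spike times gives the first claims.

Let $\nu,\nu^I$ be the spike counts and $\rho,\rho^I$ the potentials. Input currents are non-negative, so $0\le\rho^I\le1$. Since $\int_0^tq=\nu-q$, and likewise for $q^I$, integrating the currents gives
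\begin{align*}
\nu^I&=(1-\gamma)xt+\gamma D(\nu-q)-\rho^I,\\
\rho&=-(1-\gamma)st+D^T(\nu^I-q^I)-H\nu+Wq .
\end{align*}
Substitute the first identity into the second and divide by $t$ to get \eqref{eq:e}. Inserting the first identity and \eqref{eq:e} into \eqref{eq:signals} gives \eqref{eq:g}, as in Theorem~3 of~\cite{lintang}.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\|E\|_F\le\Pi$ and $T$ is uniform on $[\eta^{-2},\eta^{-4}]$, then
\[
\Ex_T\big[f(a_\kappa(T))-f(a^*)\big]\le\Pi\eta+\Pi\big(\Ex_T\|Ea_\kappa(T)\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $a(t)=a_\kappa(t)$, taken right-continuous, and put $h(t)=2\|Ea(t)\|+\Pi/t$. A potential never exceeds its threshold, and is zero just after a spike. So \eqref{eq:e} gives $\nabla_jf(a(t))\ge-h(t)$ at all times, and $\nabla_jf(a(t))\le h(t)$ at the spike times of $j$.

Consider $\Psi(t)=t\,[f(a(t))-f(a^*)]$. By convexity, each spike at time $t$ raises $\Psi$ by at most $h(t)$. Between spikes, $\Psi'=-\frac12a^TGa-f(a^*)$. This is at most $Q^3h(t)$, because
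\[
f(a^*)\ge f(a)+\ip{\nabla f(a)}{a^*-a}=-\tfrac12a^TGa+\ip{\nabla f(a)}{a^*}.
\]
For $m\ge1$, the interval $[m,m+1]$ contains at most $\Pi$ spikes, and $a(t)$ varies on it by at most $\Pi/m$. Also $\Psi(1)\le\Pi$. Therefore
\[
f(a(T))-f(a^*)\le\frac{\Pi}{T}\Big(\eta^{-2}+\log T+\int_{\eta^{-2}}^T\|Ea(t)\|\,dt\Big).
\]
The first two terms contribute at most $\Pi\eta$ in expectation. For the third, use Cauchy--Schwarz and Hardy's inequality~\cite{hardy},
\[
\int_0^\infty\Big(\frac1T\int_0^T\varphi\Big)^2dT\le4\int_0^\infty\varphi^2\qquad(\varphi\ge0),
\]
with $\varphi(t)=\|Ea(t)\|$ on $[\eta^{-2},\eta^{-4}]$ and $\varphi=0$ elsewhere.
\end{proof}

\section{Proof of Theorems}

We write $\Os(u)$ for a scalar or vector of size at most $Q^cu$, where $c$ is absolute and independent of $C$. Only finitely many such bounds occur. We take $C$ so large that every term $\Os(\omega^\alpha)$ below, with $\alpha\ge1/4$, is smaller than $Q^{-10}$. In all three theorems, $\mu,\eta\le\omega$.

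\subsection{Typical data}

Each neuron $j$ has a \emph{seed} image, with code $z^{(j)}$ and support $U_j$. Let $J_i=\{j:i\in U_j\}$. Say that $j$ \emph{prefers} $i$ if $z^{(j)}_l\le(1-10/Q)z^{(j)}_i$ for all $l\ne i$.

Learning step $n\in\{0,\dots,P-1\}$ uses a further image $x_n$, with code $z_n$ and support $S_n$. Divide the steps into consecutive \emph{blocks} of length $KQ^2$, ignoring an incomplete last one. A block is \emph{regular} if every atom occurs in it at most $Q^3$ times, and at least once with amplitude at least $1-1/Q$.

\begin{lemma}\label{lem:data}
With probability at least $1-5/K$, all of the following hold.
\begin{itemize}
\item[(T1)] $|J_i|\le Q$ for all $i$.
\item[(T2)] Every atom is preferred by some neuron.
\item[(T3)] At most $\eps N$ neurons prefer no atom.
\item[(T4)] Any two atoms occur together in at most $6\Lambda k\mu P/K+Q$ steps. This number is $\Os(\omega)/\eta$.
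\item[(T5)] At most $1/\eta$ blocks are irregular.
\end{itemize}
\end{lemma}

\begin{proof}
We show that each item fails with probability at most $1/K$. We use the Chernoff bound $\Pr(X\ge u)\le2^{-u}$ for a binomial $X$ and $u\ge6\Ex X$. With a union bound, it gives (T1) and (T4).

Given its support, a seed has no preference with probability at most $10\Lambda k^2/Q\le\eps/6$, by the density bound. This gives (T3), since $\eps N\ge\eps Q$. By symmetry of the amplitudes, a seed prefers a given $i$ with probability at least $\Pr(i\in S)/(2k)\ge1/(2\Lambda K)$. The choice of $N$ then gives (T2).

In one step, atom $i$ has amplitude at least $1-1/Q$ with probability at least $1/(\Lambda^2KQ)$. Its expected number of occurrences in a block is at most $\Lambda kQ^2\le Q^3/6$. So a block is irregular with probability at most $2Ke^{-\sqrt Q}$. There are at most $Q^{11}/\eta$ blocks, and Markov's inequality gives (T5).
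\end{proof}

\subsection{Recovery from approximate codes}

The rest of the recovery argument is deterministic. Call $D(0)\ge0$ \emph{seeded} if, for every $j$,
\[
1\le r_j(0)\le Q/2\quad\text{and}\quad\|d_j(0)-\Phi c_j\|\le Q\omega
\]
for some positive multiple $c_j$ of $z^{(j)}$. The entries of $c_j$ are then at most $Q$. Call a code $a\ge0$, with residual $y=x-Da$, \emph{admissible} if
\begin{equation}\label{eq:adm}
\ip{d_j}{y}\le(1+1/Q)r_j^2\ \text{ for all }j,\qquad
\ip{d_j}{y}\ge(1-1/Q)r_j^2\ \text{ whenever }a_j>0 .
\end{equation}
Let $n_*$ be the first $n<P$ at which some $r_j(n)$ lies outside $[1/Q,Q]$. If there is none, let $n_*=P$.

\begin{proposition}\label{prop}
Assume (T1)--(T5), and let $D(0)$ be seeded. Suppose that for $n<n_*$,
\begin{equation}\label{eq:pert}
D(n+1)=\big[(1-\delta)D(n)+\eta\,y_n\,a(n)^T+Z_n\big]_+,\qquad y_n=x_n-D(n)a(n),
\end{equation}
where $\sum_{n<n_*}\|Z_n\|_F\le\omega$. Suppose that $a(n)$ is admissible, except in at most $1/\eta$ \emph{skipped} steps where $a(n)=0$. Then $n_*=P$, and $D(P)$ $\eps$-recovers $\Phi$.
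\end{proposition}

\begin{proof}
Statements about steps refer to $n<n_*$, and statements about states to $n\le n_*$. Neuron $j$ is \emph{active} when $a_j>0$. Put $w_{ji}=\ip{d_j}{\phi_i}\ge0$.

\medskip\noindent\emph{Step 1: the activity budget.}
By \eqref{eq:adm},
\[
\tfrac12Q^{-2}\|a\|_1\le\ip{Da}{y}=\ip{x-y}{y}\le\|x\|^2/4 .
\]
Hence $\|a\|_1\le Q^3$ and $\|y\|\le\|x\|$. Since $y\le x$, an active neuron satisfies
\begin{equation}\label{eq:fire}
\ip{d_j}{x}\ge(1-1/Q)r_j^2 ,
\end{equation}
and in particular $r_j\le4k$. The gradient term moves an atom by at most $\eta Q^4\le1$ in one step. So $r_j\le\max(Q/2,4k+1)+\omega\le Q$ throughout.

For a lower bound, take the inner product of column $j$ of \eqref{eq:pert} with the non-negative unit vector $d_j/r_j$. The projection can only increase this inner product, so
\begin{equation}\label{eq:norm}
r_j(n+1)\ge\big(1-\delta+\eta a_j(n)/2\big)r_j(n)-\|Z_n\|_F .
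\end{equation}
Use $\log(1+u-v)\ge u/2-2v$ for $u,v\in[0,1/2]$. For $n'\le n$ we get
\begin{equation}\label{eq:log}
\log\frac{r_j(n)}{r_j(n')}\ge\frac\eta4\sum_{n'\le\tau<n}a_j(\tau)-2\delta(n-n')-2Q\omega .
\end{equation}
Since $\delta P\le4\log Q+1$, it follows that
\begin{equation}\label{eq:budget}
\eta\sum_{n<n_*}a_j(n)\le Q\qquad\text{for every }j.
\end{equation}

\medskip\noindent\emph{Step 2: a neuron responds only to atoms of its seed.}
Using $y\le x$ and $x\ge0$ in \eqref{eq:pert}, together with \eqref{eq:budget}, we obtain
\begin{equation}\label{eq:dom}
d_j(n)\le\Phi\hat c_j(n)+h_j(n),\qquad
\hat c_j(n)=(1-\delta)^nc_j+\eta\sum_{\tau<n}a_j(\tau)z_\tau .
\end{equation}
Here $h_j\ge0$ collects the absolute values of the initial error, the noise and the perturbations, so $h_j=\Os(\omega)$. Also $\|\hat c_j\|_1\le2kQ$. By incoherence,
\begin{equation}\label{eq:wup}
w_{jl}\le\hat c_{jl}+\Os(\omega)\qquad\text{for every }l.
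\end{equation}

We claim that $j$ is active only when $S_n$ meets $U_j$, and that
\begin{equation}\label{eq:off}
\hat c_{jl}=\Os(\omega),\quad w_{jl}=\Os(\omega)\qquad(l\notin U_j).
\end{equation}
Suppose the first claim holds before step $n$. Every step that contributes to $\hat c_{jl}(n)$ contains both $l$ and an element of $U_j$. By (T4) and $a_j\le Q^3$, we get \eqref{eq:off} at time $n$. If $S_n$ misses $U_j$, then $\ip{d_j}{x_n}=\Os(\omega)$, and \eqref{eq:fire} fails. This completes the induction.

Call an active step of $j$ \emph{single} if $|S_n\cap U_j|=1$, and \emph{multiple} otherwise. Again by (T4),
\begin{equation}\label{eq:mult}
\eta\sum_{n\text{ multiple for }j}a_j(n)=\Os(\omega).
\end{equation}

\medskip\noindent\emph{Step 3: competition preserves the shapes of the atoms.}
We show that
\begin{equation}\label{eq:shape}
d_j=\sum_{i\in U_j}w_{ji}\phi_i+\Os(\sqrt\omega),\qquad\text{and hence}\qquad
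r_j^2=\sum_{i\in U_j}w_{ji}^2+\Os(\sqrt\omega).
\end{equation}
Fix $i$ and write $J=J_i$. Define $u(n)\in\R^J$, using the actual codes, by
\[
u(0)=(c_{ji})_{j\in J},\qquad
u(n+1)=\big[(1-\delta)u+\eta\,(z_{n,i}-\ip{u}{a_J})\,a_J\big]_+ .
\]
Let $R_m$ be row $m$ of $D$, restricted to $J$. It obeys
\[
R_m(n+1)=\Big[(1-\delta)R_m+\eta\Big(x_{n,m}-\ip{R_m}{a_J}-\sum_{j\notin J}D_{mj}a_j\Big)a_J+(Z_n)_{m,J}\Big]_+ .
\]
The matrix $(1-\delta)I-\eta a_Ja_J^T$ has operator norm at most $1$. The map $[\cdot]_+$ is non-expansive and positively homogeneous. So one step increases $\|R_m-\Phi_{mi}u\|$ by at most
\[
\eta\|a_J\|\Big(|x_{n,m}-\Phi_{mi}z_{n,i}|+\sum_{j\notin J}D_{mj}a_j\Big)+\|(Z_n)_{m,J}\| .
\]
Multiply by $\Phi_{mi}$ and sum over $m$. One step increases $V=\sum_m\Phi_{mi}\|R_m-\Phi_{mi}u\|$ by at most
\[
\eta\|a_J\|\Big((k+1)\mu+\sum_{j\notin J}w_{ji}a_j\Big)+\|Z_n\|_F .
\]
The bracket is $\Os(\omega)$ by \eqref{eq:off}. Moreover $\eta\sum_n\|a_J\|\le Q^2$, by (T1) and \eqref{eq:budget}. Initially $V=\Os(\omega)$, so $V=\Os(\omega)$ throughout. For $j\in J$, this gives $\ip{\phi_i}{|d_j-u_j\phi_i|}=\Os(\omega)$, and thus $u_j=w_{ji}+\Os(\omega)$.

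Now let $v=d_j-\sum_{i\in U_j}w_{ji}\phi_i$. The last bounds and incoherence give $\ip{\phi_i}{|v|}=\Os(\omega)$ for each $i\in U_j$. By \eqref{eq:dom},
\[
|v|\le\sum_{i\in U_j}(\hat c_{ji}+w_{ji})\phi_i+h_j+\sum_{l\notin U_j}\hat c_{jl}\phi_l .
\]
The last sum has squared norm at most $\|\hat c_j\|_1\max_{l\notin U_j}\hat c_{jl}+\mu\|\hat c_j\|_1^2=\Os(\omega)$. Taking the inner product with $|v|$ gives $\|v\|^2\le\Os(\omega)+\Os(\sqrt\omega)\|v\|$, which proves \eqref{eq:shape}.

Call $j'$ a \emph{neighbor} of $j$ if $U_{j'}$ meets $U_j$. There are at most $Q^2$ neighbors, including $j$ itself. For every other $j'$, \eqref{eq:off} and \eqref{eq:shape} give $\ip{d_j}{d_{j'}}=\Os(\sqrt\omega)$.

\medskip\noindent\emph{Step 4: thresholds keep up with the strongest response.}
Call $j$ \emph{relaxed} if $w_{ji}\le(1+5/Q)r_j^2$ for all $i\in U_j$. This holds at time $0$, because $r_j(0)\ge1$.

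Consider a regular block within $[0,n_*)$ that has no skipped step, and at whose start $j$ is not relaxed. Let $i$ violate the condition. By Step~2, $j$ is active at most $kQ^3$ times in the block. Also $\delta KQ^2\le\omega$. So $d_j$ moves by only $\Os(\omega)$ during the block. At a step where $z_{n,i}\ge1-1/Q$, we therefore have $\ip{d_j}{x_n}\ge(1+3/Q)r_j^2$. By \eqref{eq:adm},
\[
\ip{d_j}{Da}\ge2r_j^2/Q\ge2Q^{-3}.
\]
Non-neighbors contribute only $\Os(\sqrt\omega)$ to the left side, and $\ip{d_j}{d_{j'}}\le Q^2$ for all $j'$. Hence the neighbors of $j$ have total activity at least $Q^{-5}$ at this step.

By \eqref{eq:budget}, their total activity over all steps is at most $Q^3/\eta$. So there are at most $Q^8/\eta$ such blocks. Adding the irregular blocks and those with a skipped step, at most $(Q^8+2)/\eta$ blocks within $[0,n_*)$ start with $j$ not relaxed.

Given $n\le n_*$, let $\bar n$ be the start of the last block within $[0,n)$ that begins with $j$ relaxed. If $[0,n)$ contains no block, let $\bar n=0$. Then $\bar n<n_*$ and $n-\bar n\le2KQ^{10}/\eta$. With \eqref{eq:log}, this gives
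\begin{equation}\label{eq:relax}
\delta(n-\bar n)\le2Q^{-2},\qquad
r_j(n)^2\ge(1-1/Q)\,r_j(\bar n)^2\ge(1-6/Q)\max_{i\in U_j}w_{ji}(\bar n).
\end{equation}
At time $\bar n$, \eqref{eq:shape} gives $r_j^2\le k(1+5/Q)^2r_j^4+\Os(\sqrt\omega)$. As $r_j(\bar n)\ge1/Q$, this forces $r_j(\bar n)^2\ge1/(2k)$. Thus $r_j(n)^2\ge1/(3k)>Q^{-2}$. Together with Step~1, this shows $n_*=P$.

\medskip\noindent\emph{Step 5: a preference is never lost.}
Suppose $j$ prefers $i$. We claim that every single step of $j$ has $S_n\cap U_j=\{i\}$.

Assume this before step $n$, and let $l\in U_j\setminus\{i\}$. Only multiple steps have added to $\hat c_{jl}$. By \eqref{eq:wup} and \eqref{eq:mult},
\begin{equation}\label{eq:loser}
w_{jl}(\tau)\le(1-\delta)^\tau c_{jl}+\Os(\omega)\qquad(\tau\le n).
\end{equation}
By \eqref{eq:norm}, $r_j(\tau)\ge(1-\delta)^\tau r_j(0)-\omega$, and $r_j(0)^2=\|c_j\|^2+\Os(\omega)$. Compare these bounds with \eqref{eq:shape} and \eqref{eq:loser}. We find $w_{ji}(\tau)^2\ge(1-\delta)^{2\tau}c_{ji}^2-\Os(\sqrt\omega)$. Taking $\tau=\bar n$ and applying \eqref{eq:relax},
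\[
r_j(n)^2\ge(1-6/Q)(1-\delta)^nc_{ji}-\Os(\omega^{1/4}).
\]
If $S_n\cap U_j=\{l\}$, then \eqref{eq:off} and \eqref{eq:loser} give
\[
\ip{d_j}{x_n}\le(1-10/Q)(1-\delta)^nc_{ji}+\Os(\omega)\le(1-4/Q)r_j(n)^2+\Os(\omega^{1/4}).
\]
So \eqref{eq:fire} fails and $j$ is inactive. This proves the claim.

Now take $n=P$. Then $(1-\delta)^{\bar n}\le3Q^{-4}$. By \eqref{eq:shape} and \eqref{eq:loser}, at time $\bar n$ we have $w_{ji}\ge r_j-Q^{-2}\ge(1-1/Q)r_j$. Since $j$ is relaxed at that time, $r_j(\bar n)\ge1-6/Q$. By \eqref{eq:relax}, $r_j(P)\ge1-7/Q$. Thus every neuron with a preference ends mature.

\medskip\noindent\emph{Step 6: every mature neuron holds a true atom.}
Let $j$ be any neuron that is mature at time $P$. It has a single step, since otherwise \eqref{eq:mult} would give $r_j(P)\le Q^{-3}+\Os(\omega)$. Let $n$ be its last single step, with $S_n\cap U_j=\{i\}$. By \eqref{eq:fire} and \eqref{eq:off}, $w_{ji}(n)\ge(1-2/Q)r_j(n)^2$.

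This inequality is preserved when $d_j$ is multiplied by a number in $(0,1]$. By \eqref{eq:mult} and $\eta\le\omega$, we have $d_j(P)=(1-\delta)^{P-n}d_j(n)+\Os(\omega)$. So $w_{ji}\ge(1-3/Q)r_j^2$ at time $P$, and
\[
\|d_j-\phi_i\|^2=1+r_j^2-2w_{ji}\le1-(1-6/Q)r_j^2\le6/Q+\eps^2/2\le\eps^2 .
\]
If $j$ has a preference, Step~5 shows that $i$ is the preferred atom. With (T2) and (T3), all three parts of $\eps$-recovery follow.
\end{proof}

\subsection{Theorem 1: recovery with exact codes}

Every image has norm at least $1/(2\Lambda)$, so the initial dictionary is seeded. The optimality conditions in \eqref{eq:rule} are $\ip{d_j}{y}\le r_j^2$, with equality when $a_j>0$. Exact codes are therefore admissible. Apply Lemma~\ref{lem:data} and Proposition~\ref{prop}, with $Z_n=0$ and no skipped steps. \qed

\subsection{Theorem 2: recovery from flat weights}

We show by induction that each of the first $N$ images seeds exactly one neuron. Put $u=\mathbf 1/\sqrt M$. Every image satisfies $\sigma/\Lambda\le\ip{u}{x}\le k\Lambda\sigma$ and $1/\Lambda\le\|x\|\le k$. Also $(1-\delta)^N\ge1/2$.

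Suppose the neurons seeded so far have norm greater than $k$, and the others have only decayed. The former are inactive, because an exact code has $r_j\le\|x\|$ on its support. The latter have atoms $\beta'_ju$, with distinct $\beta'_j\in[\beta/2,2\beta]$. For them, optimality reads $\ip{u}{y}\le\beta'_j$, with equality if $j$ is active. So exactly the neuron with the smallest value $\beta'$ is active, and its code is $a_j=\ip{u}{x}/\beta'-1$. Hence
\[
4k\Lambda\le\eta a_j\le32k^2\Lambda^3 .
\]
Its new atom differs from $\eta a_jx$ by at most $\beta'+\eta a_j\ip{u}{x}\le Q\omega$, and so has norm in $[3k,Q/2]$. This norm stays above $k$ for the rest of the first $N$ steps, which completes the induction.

After $N$ steps the dictionary is seeded by $N$ independent images. The proof of Theorem~\ref{thm:exact} applies to the next $P$ steps. \qed

\subsection{Theorem 3: recovery by the spiking network}
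\label{app:spike}

The updates preserve $F^T=B$, and Appendix~\ref{app:run} applies at every step $n<n_*$. Let $a_n$ be the rate vector $a_\kappa(T)$ at step $n$, let $E_n=H-D^TD$, and let $\Delta_n=f(a_n)-f(a^*)\ge0$. We verify the hypotheses of Proposition~\ref{prop}.

\medskip\noindent\emph{The lateral error is small on the codes that occur.}
We use the standard potential argument for the least-mean-squares rule~\cite{clw}. Steps 4 and 5 of Algorithm~\ref{alg} project $(1-2\delta)H-\eta_H\kappa^{-1}g_Ha_n^T$ onto the non-negative matrices whose diagonal is that of the new Gram matrix. This convex set contains the new Gram matrix, which differs from the old one by at most $\Pi\eta$. By \eqref{eq:g} and $T\ge\eta^{-2}$,
\[
\|E_{n+1}\|_F\le\big\|E_n\big((1-2\delta)I-\eta_Ha_na_n^T\big)\big\|_F+\Pi\eta+\Pi\eta^2\|E_n\|_F .
\]
Since $\eta_H\|a_n\|^2\le1/2$, the square of the first term on the right is at most $\|E_n\|_F^2-\eta_H\|E_na_n\|^2$. We have $\|E_0\|_F\le\Pi$ and $\eta P\le\Pi$. For large $C'$, iteration first gives $\|E_n\|_F\le\Pi$. Squaring and summing then gives
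\[
\sum_{n<n_*}\|E_na_n\|^2\le\Pi .
\]

\medskip\noindent\emph{Most codes are nearly optimal.}
The event $n<n_*$ is determined before the run length of step $n$ is drawn. By Lemma~\ref{lem:gap} and Cauchy--Schwarz,
\[
\Ex\sum_{n<n_*}\Delta_n\le\Pi\eta P+\Pi\sqrt P\,\Big(\Ex\sum_{n<n_*}\|E_na_n\|^2\Big)^{1/2}\le\Pi\eta^{-1/2}.
\]
By Markov's inequality, with probability at least $1-1/K$ there are at most $\Pi\eta^{-3/4}$ steps with $\Delta_n>\eta^{1/4}$. Declare these steps skipped and set $a(n)=0$ on them. For large $C'$, there are at most $1/\eta$ of them.

\medskip\noindent\emph{Rounding the other codes.}
Optimality of $a^*$ gives $\nabla f(a^*)\ge0$ and
\[
\Delta_n=\tfrac12\|D(a_n-a^*)\|^2+\ip{\nabla f(a^*)}{a_n}.
\]
On a step that is not skipped, obtain $a(n)$ from $a_n$ by setting to zero every coordinate with $\nabla_jf(a^*)>\eta^{1/8}$. Then $\|a(n)-a_n\|_1\le\eta^{1/8}$ and $\|D(a(n)-a^*)\|\le\Pi\eta^{1/8}$. Consequently
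\[
\nabla_jf(a(n))=r_j^2-\ip{d_j}{x_n-Da(n)}
\]
is at least $-\Pi\eta^{1/8}$ for all $j$, and at most $\Pi\eta^{1/8}$ on the support of $a(n)$. For large $C'$ these bounds are below $Q^{-3}$ in absolute value, so $a(n)$ is admissible.

By \eqref{eq:g}, the actual update has the form \eqref{eq:pert}, with $\|Z_n\|_F\le\Pi\eta$ on skipped steps and $\|Z_n\|_F\le\Pi\eta^{9/8}$ on the others. Hence, for large $C'$,
\[
\sum_{n<n_*}\|Z_n\|_F\le\Pi\eta^{1/8}\le\omega .
\]
Lemma~\ref{lem:data} and Proposition~\ref{prop} now give $n_*=P$ and $\eps$-recovery, with probability at least $1-6/K$. The algorithm uses $N+P$ images and network time at most $2P\eta^{-4}$. By Lemma~\ref{lem:run}, it emits at most $\Pi$ spikes per unit time. All these quantities are polynomial in $MK$. \qed

\end{document}
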